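\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Cost-Constrained LQR with Hard Energy Budgets: A Sharp Threshold for Asymptotic Strong Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cost-constrained LQR limits expected costs, whereas a battery limits the energy spent on every run. We study the LQR with Gaussian noise whose input energies over $T$ steps must stay below $cT$ almost surely, and ask when Lagrangian duality still gives its value. For every stabilizable plant, and under Slater's condition, we prove a dichotomy. In the interior of a convex set of budgets, the duality gap per step vanishes. Outside that set, the optimal cost is exponential in $T$ along a subsequence. In the interior, the total gap is $(\kappa+o(1))\ln T$ with an explicit $\kappa$, provided that the multipliers are positive and the dual Hessian is nonsingular. For an unstable plant and one budget with a positive definite weight, the threshold strictly exceeds the power needed for stabilization. We find it exactly, together with the growth exponent below it, when the unstable eigenvalues share one modulus, and within a factor $\nu^2$ when they have $\nu$ moduli. In the same one-budget setting, we find the optimal exponent of the probability of losing control for every unstable plant.
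\end{abstract}

\section{Introduction}
Constrained Markov decision processes (CMDPs) are the usual model for safety and resource limits in reinforcement learning (RL) \cite{altman}. Their constraints bound expected costs, and their algorithms rest on strong duality. For continuous control, Zhao and You \cite{zhao} established strong duality for the linear quadratic regulator (LQR) with several cost constraints, and solved it by a policy gradient primal-dual method. Their formulation is a discrete-time analogue of \cite{lim}, and energy-limited control is among its motivations.

An energy limit, however, is rarely a limit on an expectation. A vehicle cannot borrow charge from another realization of the noise. Thus one needs to know whether the Lagrangian solution still describes the problem when the budget must hold almost surely. For models with bounded costs, the evidence is reassuring. Sample-path constraints on long-run averages in finite communicating MDPs can be handled by linear programming \cite{ross}. In online knapsack and pricing problems, a hard budget costs only $O(\ln T)$ over $T$ steps under regularity conditions \cite{lueker,jasin,bray}. Safe RL methods enforce such budgets by adding the remaining budget to the state \cite{sootla}.

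In continuous control the cost is unbounded, and an unstable plant diverges once the budget is spent. It is known that bounded inputs cannot stabilize such a plant in mean square under unbounded noise \cite{chatterjee}, while a finite expected power suffices \cite{braslavsky}. A hard total budget lies between these two models. It appears in classical finite-fuel control \cite{chernousko,benes}, mainly for integrators. Recent work on constrained linear control treats expected constraints \cite{gramlich}, chance constraints \cite{hutchinson}, or cumulative violations under nonstochastic disturbances \cite{liu}. To our knowledge, it has not been determined how large a hard budget must be for the Lagrangian value to be attainable.

This paper answers that question for linear plants with Gaussian noise and input energy budgets $cT$. We first show that, away from the boundary of a convex set of budgets and under Slater's condition, there is no intermediate regime. Either the duality gap per step tends to zero, or the optimal cost is exponential along a subsequence of horizons (Theorem~\ref{thm:duality}). In the first case, if the multipliers are positive and the dual Hessian is nonsingular, the total gap is logarithmic and we compute its constant (Theorem~\ref{thm:log}). We then locate the threshold for one budget with a positive definite weight. The formula is exact when the unstable eigenvalues share one modulus, and holds within a factor $\nu^2$ for $\nu$ moduli (Theorem~\ref{thm:threshold}). For $x_{t+1}=ax_t+u_t+w_t$ with $|a|>1$, unit noise variance and $\sum_tu_t^2\le cT$, it reads
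\begin{equation}\label{equ:scalar}
c^*=4\,\frac{a^6-1}{a^4-1}\,\ln|a|.
\end{equation}
The expected constraint is strictly feasible as soon as $c>a^2-1$. Yet for every $c<c^*$, the best cost under the hard constraint is $|a|^{2(1-c/c^*)T+o(T)}$. In the one-budget setting we also obtain, for every unstable plant, the optimal exponent of the probability of losing control (Theorem~\ref{thm:prob}).

Several of our tools are borrowed. The dichotomy comes from applying Nelson's hypercontractive inequality \cite{nelson} to policies. The logarithmic upper bound adapts the re-solving idea of revenue management \cite{jasin}. The threshold combines risk-sensitive control \cite{jacobson,whittle} with the exponential martingale and change of measure of ruin theory \cite{asmussen}. Balancing a failure exponent against an unstable growth rate is also the principle behind anytime capacity \cite{sahai}.

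Section II states the problem. Section III proves the dichotomy and evaluates the gap, and Section IV computes the threshold. Section V works out examples, and Section VI concludes.

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_R^2=x^\top Rx$, $\rho(\cdot)$ for the spectral radius, and $[a]_+=\max\{a,0\}$. Vector inequalities are componentwise. The constants $C>0$ and $\varrho\in(0,1)$ may change between lines, and never depend on time or on the horizon.

\section{Problem formulation}
Consider the system
\begin{equation}\label{equ:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=w_{-1},
\end{equation}
where $x_t\in\mathbb{R}^n$, $u_t\in\mathbb{R}^m$, and $w_{-1},w_0,\dots$ are independent $\mathcal N(0,I_n)$ vectors. Any positive definite covariance reduces to this case by a change of coordinates. A policy is an input sequence adapted to $\mathcal F_t=\sigma(w_{-1},\dots,w_{t-1})$, that is, an arbitrary measurable feedback from the state history. We write $\E_t$ for expectation given $\mathcal F_t$, and $h_t=T-t$ for the remaining horizon.

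Given $c\in\mathbb{R}^N$ with positive entries, define the spent energy and the remaining budget by
$$
S_t=\Big(\sum_{k<t}\|u_k\|_{R_i}^2\Big)_{i=1}^N,\qquad b_t=cT-S_t .
$$
A policy is \emph{admissible} if $b_T\ge0$ almost surely. We study
\begin{equation}\label{prob:hard}
V_T(c)=\inf_{\text{admissible}}\E\cJ_T,\quad \cJ_T=\sum_{t<T}\big(\|x_t\|_Q^2+\|u_t\|_{R_0}^2\big).
\end{equation}
By Jensen's inequality, randomized policies do not help. The constraints involve only inputs, since a nonzero quadratic state cost has no almost sure bound under Gaussian noise. The following is assumed throughout.

\begin{assum}
The pair $(A,B)$ is stabilizable, $Q,R_0\succ0$, and $R_1,\dots,R_N\succeq0$.
\end{assum}

For a stabilizing gain $K$, put $A_K=A-BK$ and let
$$
P_i(K)=Q_i+K^\top R_iK+A_K^\top P_i(K)A_K,
$$
with $Q_0=Q$ and $Q_i=0$ for $i\ge1$. Then $J_i(K)=\Tr P_i(K)$ is the $i$-th long-run average cost of $u_t=-Kx_t$. Relaxing the budgets to expectations leads to the problem of \cite{zhao},
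\begin{equation}\label{prob:soft}
v(c)=\min_K J_0(K)\quad\text{s.t.}\quad J_i(K)\le c_i,\ \ 1\le i\le N .
\end{equation}
\emph{Slater's condition} means that some stabilizing gain satisfies these inequalities strictly.

For $\lambda\ge0$, let $P_\lambda$ and $K_\lambda$ be the Riccati solution and optimal gain for the weights $Q$ and $R_\lambda=R_0+\sum_i\lambda_iR_i$. The dual function $D(\lambda)=\Tr P_\lambda-\lambda^\top c$ is concave and smooth, with $\partial_iD=J_i(K_\lambda)-c_i$. Under Slater's condition it has a maximizer $\lambda^*$. The first-order conditions there give feasibility and complementary slackness for $K^*=K_{\lambda^*}$. Hence $v(c)=D(\lambda^*)$, which is the strong duality of \cite{zhao}. In particular, $v$ is convex and finite near $c$, and so continuous at $c$.

Let $P^{(h)}$ and $K^{(h)}$ be the finite-horizon Riccati solution and gain for $(Q,R_{\lambda^*})$ with $h$ steps to go and $P^{(0)}=0$. They converge exponentially to $P_{\lambda^*}$ and $K^*$. Put $H^{(h)}=R_{\lambda^*}+B^\top P^{(h-1)}B$. For any policy of finite cost, completing squares gives
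\begin{equation}\label{equ:gap}
\begin{aligned}
\E\cJ_T-Tv(c)={}&\sum_{t<T}\E\|u_t+K^{(h_t)}x_t\|^2_{H^{(h_t)}}\\
&+\lambda^{*\top}\E b_T+O(1),
\end{aligned}
\end{equation}
where the last term is $\sum_{h=1}^T\Tr(P^{(h)}-P_{\lambda^*})$. Finite-horizon Riccati solutions lie below their limits for every multiplier, so the Lagrange dual of \eqref{prob:hard} over $\lambda\in\mathbb{R}^N_+$ has value $Tv(c)+O(1)$. We therefore call $V_T(c)-Tv(c)$ the \emph{duality gap}.

\section{Strong duality under hard budgets}
This section first shows that a subexponential cost can be improved to the Lagrangian value by an arbitrarily small increase of the budget rate. It then evaluates the remaining gap.

\subsection{A dichotomy for the duality gap}
Define
$$
\cC=\Big\{c>0\ \Big|\ \lim_{T\to\infty}T^{-1}\ln V_T(c)=0\Big\}.
$$
Since $V_T$ is convex and nonincreasing, $\cC$ is convex and closed under increasing $c$. If $\rho(A)\le1$, the zero input has polynomial cost, so $\cC$ contains every $c>0$.

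We will use a linear gain until an unlikely event occurs, and then switch to a reserve policy. The noise that triggers the switch also drives the reserve policy, so a bound on its mean cost is not enough. The next lemma supplies a higher moment.

\begin{lemma}[\textbf{Reserve policies}]\label{lem:reserve}
Let $c\in\operatorname{int}\cC$. There exist $\beta<1$, $p>1$ and, for each horizon $h$, a policy $U^h$ admissible for $\beta c$ such that $\|\cJ_h(U^h)\|_{L^p}\le e^{o(h)}$.
\end{lemma}
\begin{proof}
Choose $\theta\in(0,1)$ with $\theta^4c\in\cC$. Let $u$ be admissible for $\theta^4c$, with state $x$ and $\E\cJ_h(u)\le e^{o(h)}$. For a function $f$ of the noise sequence $w$, set
$$
(\mathcal T f)(w)=\E_{w'}f\big(\theta w+\sqrt{1-\theta^2}\,w'\big),
$$
where $w'$ is an independent copy of $w$. The operator $\mathcal T$ is linear, preserves adaptedness, and maps $w_t$ to $\theta w_t$. Hence $U^h=\theta^{-1}\mathcal Tu$ is a policy, and its state is $\theta^{-1}\mathcal Tx$. By Jensen's inequality it is admissible for $\theta^2c$, and
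$$
\cJ_h(U^h)^{1/2}\le\theta^{-1}\mathcal T\big(\cJ_h(u)^{1/2}\big).
$$
Nelson's theorem \cite{nelson} states that $\|\mathcal Tf\|_{L^q}\le\|f\|_{L^2}$ for $q=1+\theta^{-2}$, in every dimension. Thus $\|\cJ_h(U^h)\|_{L^{q/2}}\le\theta^{-2}\E\cJ_h(u)$. Take $\beta=\theta^2$ and $p=q/2$.
\end{proof}

\begin{lemma}[\textbf{Switching}]\label{lem:switch}
Fix a bounded set of gains and policies $U^h$ admissible for $\beta c$, with $\beta<1$. The following holds for all small $\epsilon>0$. Suppose that $u_t=-K_tx_t$, with adapted gains in that set, is applied before a stopping time $\tau\le T-1$, and that
\begin{equation}\label{equ:test}
\|x_t\|^2\le\epsilon h_t,\qquad b_t\ge(1-\epsilon)c\,h_t
\end{equation}
for all $t<\tau$. Then the policy has an admissible continuation whose cost from time $\tau$ on is at most
\begin{equation}\label{equ:cont}
\sum_{t<T}\one_{\{\tau=t\}}(Ch_t+2Y_t),
\end{equation}
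where $Y_t$ has the law of $\cJ_{h_t}(U^{h_t})$.
\end{lemma}
\begin{proof}
On $\{\tau=t\}$, write $h=h_t$ and $x_t=y+w_{t-1}$, with $y=0$ if $t=0$. By \eqref{equ:test} at time $t-1$, we have $\|y\|^2\le C\epsilon h$ and $b_t\ge(1-C\epsilon)ch$. Both bounds are trivial if $t=0$.

Apply the sum of two inputs. The first regulates a noise-free copy of the plant from $y$ with a fixed stabilizing gain. Its cost and energies are at most $C\epsilon h$. The second is $U^h$ evaluated at $(w_{t-1},w_t,\dots)$, and we call its cost $Y_t$. The $i$-th energy of the sum is at most $(\sqrt{C\epsilon}+\sqrt{\beta c_i})^2h$, which is below $(1-C\epsilon)c_ih$ for small $\epsilon$. Superposition gives \eqref{equ:cont}.
\end{proof}

\begin{lemma}\label{lem:linear}
Let $c\in\operatorname{int}\cC$, and let $K$ be stabilizing with $J_i(K)<c_i$ for all $i\ge1$. There exist $p'>1$ and admissible policies with
$$
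\E\cJ_T\le TJ_0(K)+O(1),\qquad\|\cJ_T\|_{L^{p'}}=O(T).
$$
\end{lemma}
\begin{proof}
Use $K$ until \eqref{equ:test} first fails or $t=T-1$. Then switch by Lemma~\ref{lem:switch} to the policies of Lemma~\ref{lem:reserve}.

In the loop without switching, $S_{t,i}$ is a positive semidefinite quadratic form in the noise. Its trace is at most $tJ_i(K)$ and its eigenvalues are at most $C$. For a small fixed $\theta>0$, it follows that
$$
\ln\E e^{\theta S_{t,i}}\le\frac{\theta tJ_i(K)}{1-2\theta C}\le\theta c_it .
$$
The budget test fails only if $S_{t,i}>c_it+\epsilon c_ih_t$ for some $i$. Also, $x_t$ is Gaussian with bounded covariance. Chernoff's bound therefore gives $\Prob(\tau=t)\le C\varrho^{h_t}$.

Fix $1<p'<p$. By H\"older's inequality, the $L^{p'}$ norm of \eqref{equ:cont} is at most
$$
\sum_{h\ge1}(Ch+e^{o(h)})(C\varrho^h)^{1/p'-1/p}<\infty .
$$
The cost before $\tau$ is at most that of the loop without switching, which has mean at most $TJ_0(K)$ and $L^{p'}$ norm $O(T)$.
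\end{proof}

\begin{theorem}[\textbf{Asymptotic strong duality}]\label{thm:duality}
Suppose that Slater's condition holds. If $c\in\operatorname{int}\cC$, then
$$
\lim_{T\to\infty}V_T(c)/T=v(c)=\max_{\lambda\ge0}D(\lambda).
$$
If $c\notin\cC$, then $\limsup_{T}T^{-1}\ln V_T(c)>0$.
\end{theorem}
\begin{proof}
By \eqref{equ:gap}, $V_T(c)\ge Tv(c)-O(1)$. Apply Lemma~\ref{lem:linear} to the optimal gain of \eqref{prob:soft} for the budget $\beta c$, with $\beta<1$ close to one. This gives $\limsup_TV_T(c)/T\le v(\beta c)$, and we let $\beta\uparrow1$. The second claim follows from the definition of $\cC$ and $V_T(c)\ge\Tr Q$.
\end{proof}

In particular, a positive but finite gap per step can occur only on the boundary of $\cC$. If $c\in\operatorname{int}\cC$ and the unconstrained gain $K_0$ is strictly feasible, Lemma~\ref{lem:linear} shows that the total gap is bounded. We turn to active constraints.

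\subsection{The exact size of the gap}
Write $K=K^*$ and $P_i=P_i(K)$, and define
\begin{gather*}
\Sigma=I_n+A_K\Sigma A_K^\top,\qquad H=R_{\lambda^*}+B^\top P_{\lambda^*}B,\\
E_i=R_iK-B^\top P_iA_K .
\end{gather*}
The policy gradient is $\nabla J_i(K)=2E_i\Sigma$ \cite{fazel}. Differentiating $R_\lambda K_\lambda=B^\top P_\lambda(A-BK_\lambda)$ at $\lambda^*$, where $\partial_iP_\lambda=P_i$, gives $\partial_iK_\lambda=-H^{-1}E_i$. Thus $M=-\nabla^2D(\lambda^*)$ has the entries below, and we also define $\Gamma\in\mathbb{R}^{N\times N}$:
$$
M_{ij}=2\Tr(E_i^\top H^{-1}E_j\Sigma),\quad\Gamma_{ij}=\Tr\big(P_iP_j(4\Sigma-2I_n)\big).
$$
The matrix $\Gamma$ is the asymptotic covariance of $S_T/\sqrt T$ under the gain $K^*$.

\begin{theorem}[\textbf{Logarithmic gap}]\label{thm:log}
Suppose that Slater's condition holds, $c\in\operatorname{int}\cC$, $\lambda^*>0$ and $M\succ0$. Then
$$
V_T(c)=Tv(c)+(\kappa+o(1))\ln T,\qquad\kappa=\tfrac12\Tr(M^{-1}\Gamma).
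$$
\end{theorem}

The proof is in the Appendix. Until it switches to a reserve policy, the controller that attains $\kappa$ uses solutions of \eqref{prob:soft} for a budget rate that is updated online. These are the gains that the method of \cite{zhao} computes.

For $N=1$, the last two hypotheses hold whenever $J_1(K_0)>c$. Indeed, $\lambda^*=0$ is then impossible. If $M=0$, then $E_1=0$, and completing squares shows that $K^*$ minimizes $J_1$. Since $J_1(K^*)=c$, this contradicts Slater's condition.

\section{The threshold of an unstable plant}
This section assumes that $N=1$, $R:=R_1\succ0$ and $\rho(A)>1$. Then $\cC$ is determined, up to its endpoint, by $c^*=\inf\cC$. We construct an exponential martingale, and use it first to design a controller and then to bound all controllers from below.

\subsection{A risk-sensitive martingale}
Let $1<r_1<\dots<r_\nu$ be the distinct moduli of the unstable eigenvalues, and put $r_0=1$. Let the rows of $\Pi_j$ be an orthonormal basis of the real spectral subspace of $A^\top$ for the eigenvalues of modulus at least $r_j$. With $A_j=\Pi_jA\Pi_j^\top$ and $B_j=\Pi_jB$, we have $\Pi_jA=A_j\Pi_j$. The pair $(A_j,B_j)$ is controllable, and $\Pi_jw_t$ is standard Gaussian. Define the positive definite Gramians
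\begin{align*}
G_j&=\sum_{k\ge1}A_j^{-k}B_jR^{-1}B_j^\top(A_j^{-k})^\top,\\
F_j&=\sum_{k\ge1}A_j^{-k}(A_j^{-k})^\top .
\end{align*}
On the interval $[0,\bar s_j)$ where $G_j\succ s(F_j+I)$, let
\begin{equation}\label{def:Lambda}
\Lambda_j(s)=\frac12\ln\frac{\det(G_j-sF_j)}{\det(G_j-sF_j-sI)} .
\end{equation}
Since $\Lambda_j(s)=-\frac12\ln\det(I-s(G_j-sF_j)^{-1})$, this function increases strictly from $0$ to $\infty$. We may therefore define $s_j$ and $\gamma_j$ by
\begin{equation}\label{def:gamma}
\Lambda_j(s_j)=2\ln r_j,\qquad\gamma_j=\frac{4\ln r_j}{s_j}.
\end{equation}

Fix $j$ and $s\in[0,\bar s_j)$. Put $X=(G_j-sF_j)^{-1}$ and $\widetilde X=(X^{-1}-sI)^{-1}\succeq X$. Consider the feedback
\begin{equation}\label{equ:rs}
\hat u=-(R+B_j^\top\widetilde XB_j)^{-1}B_j^\top\widetilde XA_j\varphi,
\end{equation}
which is the risk-sensitive controller \cite{jacobson} for a zero state weight. With $y=A_j\varphi+B_j\hat u$, it satisfies
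\begin{equation}\label{equ:ident}
\begin{gathered}
R\hat u+B_j^\top\widetilde Xy=0,\qquad A_j^\top\widetilde Xy=X\varphi,\\
\|\hat u\|_R^2+\|y\|_{\widetilde X}^2=\|\varphi\|_X^2 .
\end{gathered}
\end{equation}
The first identity restates \eqref{equ:rs}. The second follows from it and from $A_jX^{-1}A_j^\top=\widetilde X^{-1}+B_jR^{-1}B_j^\top$. The third follows from the first two.

Run this feedback with $\varphi_0=\Pi_jw_{-1}$ and $\varphi_{t+1}=y_t+\Pi_jw_t$, and let $\hat S_t=\sum_{k<t}\|\hat u_k\|_R^2$.

\begin{lemma}\label{lem:mart}
The process
$$
Z_t=\exp\Big(\frac s2\big(\hat S_t+\|\varphi_t\|_X^2\big)-(t+1)\Lambda_j(s)\Big)
$$
is a martingale with mean one. Let $\widetilde\Prob$ have density $Z_t$ on each $\mathcal F_t$. Under $\widetilde\Prob$, the process $\varphi_t$ is a stable Gaussian autoregression with $\widetilde\E_tX\varphi_{t+1}=\widetilde Xy_t$, and $\hat S_t/t$ converges in probability to a constant $g_j(s)$. The function $g_j$ is continuous, $g_j(0)=\Tr G_j^{-1}$, and $g_j(s)\ge2\Lambda_j(s)/s$ for $s>0$.
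\end{lemma}
\begin{proof}
A Gaussian integral gives
$$
\E_t\exp\big(\tfrac s2\|\varphi_{t+1}\|_X^2\big)=\exp\big(\Lambda_j(s)+\tfrac s2\|y_t\|_{\widetilde X}^2\big).
$$
With \eqref{equ:ident}, this proves the first claim. Under $\widetilde\Prob$, the conditional law of $\varphi_{t+1}$ is Gaussian with covariance $(I-sX)^{-1}$ and mean
$$
(I-sX)^{-1}y_t=X^{-1}\widetilde Xy_t=X^{-1}A_j^{-\top}X\varphi_t .
$$
The last matrix is stable. Hence the law of large numbers holds, with a limit that is continuous in $s$. For $s=0$, \eqref{equ:ident} gives $\E(\hat S_t+\|\varphi_t\|_X^2)=(t+1)\Tr G_j^{-1}$. Finally, $t^{-1}\ln Z_t\to sg_j(s)/2-\Lambda_j(s)$ under $\widetilde\Prob$. This limit is nonnegative, because $\widetilde\Prob(Z_t\le z)\le z$ for all $z>0$.
\end{proof}

\subsection{Achievability and converse}
\begin{lemma}[\textbf{Achievability}]\label{lem:upper}
The following hold for all large $T$.

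(a) If $\beta_j\ge0$ and $\sum_j\sqrt{\beta_j}\le\sqrt c$, then
$$
V_T(c)\le T^C\Big(1+\sum_{j=1}^\nu r_j^{2T}e^{-s_j\beta_jT/2}\Big).
$$

(b) $V_T(c)\le T^C(1+r_\nu^{2T}e^{-s_1cT/2})$.

(c) For each $s\in[0,\bar s_1)$, some admissible policy satisfies
$$
\Prob(\cJ_T>T^C)\le e^{T(\Lambda_1(s)-sc/2)}+e^{-T^2/5}.
$$
\end{lemma}
\begin{proof}
A \emph{run} with parameters $(j,s,\beta)$ and start time $t_0$ applies \eqref{equ:rs} to the process $\varphi$ started from $\varphi_{t_0}=\Pi_jw_{t_0-1}$, with $\hat S$ counted from $t_0$. It ends at the first $\sigma\ge t_0$ with
$$
\hat S_\sigma+\|\varphi_\sigma\|_X^2>\beta T .
$$
At that time it removes the last noise term $\Pi_jw_{\sigma-1}$ from its state, and continues the same feedback with no further noise. Thus the run handles exactly $w_{t_0-1},\dots,w_{\sigma-2}$. By \eqref{equ:ident}, spent energy plus $\|\varphi\|_X^2$ cannot increase without noise. Hence the run spends at most $\beta T$ in total, and its state is always $O(\sqrt T)$.

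For a deterministic $t_0$, optional stopping in Lemma~\ref{lem:mart} yields
\begin{equation}\label{equ:ruin}
\E\big[e^{-(\sigma-t_0+1)\Lambda_j(s)}\one_{\{\sigma<T\}}\big]\le e^{-s\beta T/2}.
\end{equation}
For $s=s_j$ and any $r\ge r_j$, this implies
\begin{equation}\label{equ:ruin2}
\E\big[r^{2(T-\sigma)}\one_{\{\sigma<T\}}\big]\le r^{2T+2}e^{-s_j\beta T/2}.
\end{equation}

For (a), let $\sigma_0=0$. Let run $j$ have parameters $(j,s_j,\beta_j)$, start at $\sigma_{j-1}$ and end at $\sigma_j$. Runs that would start after time $T-1$ are omitted. Apply the sum of the inputs of all runs, which is admissible by the triangle inequality.

The event $\max_{-1\le t<T}\|w_t\|>T$ has probability at most $e^{-T^2/5}$. Since $\|\cJ_T\|_{L^2}\le e^{CT}$, it contributes $o(1)$ to the cost, and we work on its complement. Consider the response of the plant to the noises and inputs of run $j$. Its image under $\Pi_j$ is $O(\sqrt T)$. Its component in $\ker\Pi_j$ obeys a recursion with spectral radius at most $r_{j-1}$ and forcing $O(T)$. This response is therefore at most $T^Cr_{j-1}^{T-\sigma_{j-1}}$. The response to the noises handled by no run is at most $T^Cr_\nu^{T-\sigma_\nu}$. Consequently,
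$$
\cJ_T\le T^C\Big(1+\sum_jr_j^{2(T-\sigma_j)}\one_{\{\sigma_j<T\}}\Big).
$$
The $j$-th term is at most the sum of the corresponding terms over the $T$ deterministic start times. Now \eqref{equ:ruin2} proves (a).

For (b) and (c), use a single run with parameters $(1,s,c)$ and $t_0=0$. Outside the same exceptional event, $\cJ_T\le T^C(1+r_\nu^{2(T-\sigma)}\one_{\{\sigma<T\}})$. Then (b) follows from \eqref{equ:ruin2} with $s=s_1$ and $r=r_\nu$, and (c) follows from \eqref{equ:ruin}.
\end{proof}

The converse rests on the fact that, under $\widetilde\Prob$, no controller can hold the state with substantially less energy than $\hat u$.

\begin{lemma}[\textbf{Converse}]\label{lem:lower}
Let $s\in(0,\bar s_j)$ and $\alpha\in(0,1)$ satisfy $\alpha g_j(s)>c$. Uniformly over admissible policies, we have $\|x_{T-1}\|\ge r_j^{(1-\alpha)T-o(T)}$ with probability at least
$$
\exp\Big(-\alpha T\big(\tfrac s2g_j(s)-\Lambda_j(s)\big)-o(T)\Big).
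$$
\end{lemma}
\begin{proof}
Put $L=\lfloor\alpha T\rfloor$, $g=g_j(s)$, $\eta_t=u_t-\hat u_t$ and $d_t=\Pi_jx_t-\varphi_t$. Then $d_0=0$, and $d_{t+1}=A_jd_t+B_j\eta_t$ is $\mathcal F_t$-measurable. Define
$$
W_t=\sum_{k<t}\hat u_k^\top R\eta_k+\varphi_t^\top Xd_t .
$$
By \eqref{equ:ident} and Lemma~\ref{lem:mart},
$$
W_{t+1}-W_t=(\varphi_{t+1}-\widetilde\E_t\varphi_{t+1})^\top Xd_{t+1}.
$$
So $W$ is a $\widetilde\Prob$-martingale with predictable variation $\langle W\rangle_L\le C\sum_{t\le L}\|d_t\|^2$. Admissibility and convexity give
\begin{equation}\label{equ:force}
cT\ge S_L\ge\hat S_L+2W_L-2\varphi_L^\top Xd_L .
\end{equation}

Consider the event $\mathcal E=\{\|d_L\|\le T^{2/3},\ \hat S_L\le2gL\}$. On it, $\sum_{t<L}\|\eta_t\|^2\le CT$. The backward recursion $d_t=A_j^{-1}(d_{t+1}-B_j\eta_t)$ is stable, so $\langle W\rangle_L\le CT^{4/3}$ on $\mathcal E$. Stop $W$ before its predictable variation exceeds this level. Chebyshev's inequality then gives
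$$
\widetilde\Prob\big(\mathcal E\cap\{|W_L|>T^{5/6}\}\big)\le CT^{-1/3}.
$$
Also, $\|\varphi_L\|\le T^{1/6}$ and $\hat S_L=\alpha gT+o(T)$ with $\widetilde\Prob$-probability tending to one. As $\alpha g>c$, \eqref{equ:force} forces $\widetilde\Prob(\mathcal E)\to0$. Hence, with $\widetilde\Prob$-probability tending to one,
$$
\|\Pi_jx_L\|\ge\tfrac12T^{2/3},\quad\ln Z_L\le\alpha T\big(\tfrac s2g-\Lambda_j(s)\big)+o(T).
$$
Since $d\Prob=Z_L^{-1}d\widetilde\Prob$ on $\mathcal F_L$, this event has at least the stated probability under $\Prob$.

It remains to show that the state escapes. We have
$$
A_j^{L+1-T}\Pi_jx_{T-1}=\Pi_jx_L+\sum_{t=L}^{T-2}A_j^{L-1-t}(B_ju_t+\Pi_jw_t).
$$
The inputs contribute $O(\sqrt T)$ by the Cauchy--Schwarz inequality. Under $\Prob$, the noise contribution is independent of $\mathcal F_L$, and is at most $C$ with probability at least $1/2$. The right side then has norm at least one for large $T$. Since $\|A_j^{-k}\|=r_j^{-k+o(k)}$, the claim follows.
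\end{proof}

\subsection{The threshold and the exact exponents}
Let $c_{\min}=\inf_KJ_1(K)$ over stabilizing gains, so that Slater's condition reads $c>c_{\min}$. It is classical that $c_{\min}=\Tr G_1^{-1}$. Indeed, as the state weight decreases to zero, the stabilizing Riccati solution decreases to the maximal solution $\Pi_1^\top G_1^{-1}\Pi_1$ for the weights $(0,R)$ \cite{lancaster}; see also \cite{braslavsky}.

\begin{theorem}[\textbf{Threshold}]\label{thm:threshold}
Let $N=1$, $R_1\succ0$ and $\rho(A)>1$. Then
$$
c_{\min}<\max_j\gamma_j\le c^*\le\min\Big\{\Big(\sum_{j=1}^\nu\sqrt{\gamma_j}\Big)^2,\ \gamma_1\frac{\ln r_\nu}{\ln r_1}\Big\},
$$
and, for every $c>0$,
\begin{equation}\label{equ:liminf}
\liminf_{T\to\infty}\frac{\ln V_T(c)}T\ge\max_j\,2\Big[1-\frac c{\gamma_j}\Big]_+\ln r_j .
\end{equation}
If the unstable eigenvalues share one modulus, then $c^*=\gamma_1$ and
\begin{equation}\label{equ:exponent}
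\lim_{T\to\infty}\frac{\ln V_T(c)}T=2\Big[1-\frac c{c^*}\Big]_+\ln\rho(A).
\end{equation}
\end{theorem}
\begin{proof}
Let $c<\gamma_j$. By Lemma~\ref{lem:mart}, $g:=g_j(s_j)\ge\gamma_j>c$. Thus Lemma~\ref{lem:lower} applies with $s=s_j$ and any $\alpha\in(c/g,1)$. As $Q\succ0$, the left side of \eqref{equ:liminf} is at least
$$
2(1-\alpha)\ln r_j-\alpha\big(\tfrac12s_jg-2\ln r_j\big)=2\ln r_j-\tfrac12\alpha gs_j .
$$
Letting $\alpha\downarrow c/g$ proves \eqref{equ:liminf}, and hence $c^*\ge\max_j\gamma_j$.

The two upper bounds on $c^*$ follow from Lemma~\ref{lem:upper}(a) with $\beta_j=\gamma_j$ and from Lemma~\ref{lem:upper}(b). For $\nu=1$, Lemma~\ref{lem:upper}(b) matches \eqref{equ:liminf}, which gives \eqref{equ:exponent}. Finally, $2\Lambda_1(s)>s\Tr(G_1-sF_1)^{-1}>s\Tr G_1^{-1}$ for $s>0$. Therefore $\gamma_1=2\Lambda_1(s_1)/s_1>c_{\min}$.
\end{proof}

Two consequences deserve mention. First, every unstable plant has an interval of budgets on which \eqref{prob:soft} is strictly feasible and has no duality gap, while every controller that respects the budget almost surely has exponential cost. Second, when $\nu=1$, the threshold is $4\ln\rho(A)/s_1$, where $s_1$ is the smallest positive root of
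$$
\det(G_1-sF_1)=\rho(A)^4\det(G_1-sF_1-sI).
$$
This covers all plants with a single unstable pole or complex pair, and the value does not depend on $Q$ or $R_0$.

For the probability of losing control, the bounds match for every $\nu$. Let $p_T(c)$ be the infimum of $\Prob(\cJ_T>e^{\sqrt T})$ over admissible policies.

\begin{theorem}[\textbf{Probability of losing control}]\label{thm:prob}
Let $N=1$, $R_1\succ0$, $\rho(A)>1$ and $c>c_{\min}$. Then
$$
\lim_{T\to\infty}-\frac{\ln p_T(c)}T=\max_{0\le s<\bar s_1}\Big(\frac{sc}2-\Lambda_1(s)\Big).
$$
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:upper}(c), the lower limit is at least the right side. By Lemma~\ref{lem:mart}, $g_1$ is continuous, $g_1(0)<c$, and $g_1(s)\to\infty$ as $s\uparrow\bar s_1$. Let $s_c$ be the largest root of $g_1(s)=c$. Apply Lemma~\ref{lem:lower} with $j=1$ and $s>s_c$, let $\alpha\uparrow1$, and then let $s\downarrow s_c$. This bounds the upper limit by $s_cc/2-\Lambda_1(s_c)$, which is at most the right side.
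\end{proof}

\section{Examples}
The values in this section are obtained from the formulas above, without simulation.

\subsection{A scalar plant}
Let $A=a$ with $|a|>1$, and $B=Q=R_0=R_1=1$. Then $G_1=F_1=1/(a^2-1)$, and
$$
\Lambda_1(s)=\frac12\ln\frac{1-s}{1-a^2s},\qquad s_1=\frac{a^4-1}{a^6-1}.
$$
This proves \eqref{equ:scalar}. Since $c_{\min}=a^2-1$, the ratio $c^*/c_{\min}$ tends to $3$ as $|a|\downarrow1$. Hence the effect does not disappear for weakly unstable plants.

For $a=1.05$, we get $c_{\min}=0.1025$, $c^*\approx0.308$ and $J_1(K_0)\approx0.514$. The duality gap is exponential on $(c_{\min},c^*)$, logarithmic on $(c^*,J_1(K_0))$, and bounded for $c>J_1(K_0)$.

For $a=2$, we get $c_{\min}=3$, $J_1(K_0)<4$ and $c^*\approx11.6$. For $4\le c<c^*$, the constraint in \eqref{prob:soft} is inactive and its multiplier is zero. The hard constraint nevertheless makes the optimal cost exponential.

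\subsection{Several budgets and one unstable pole}
Let $N$ be arbitrary and $\sum_{i\ge1}R_i\succ0$. Suppose that $A$ has exactly one unstable eigenvalue $a$, counted with multiplicity. Define
$$
\chi(c)=\max\big\{(B_1d)^2\ \big|\ \|d\|_{R_i}^2\le c_i,\ 1\le i\le N\big\}.
$$
For admissible inputs, the scalar input $f_t=B_1u_t$ satisfies $\sum_tf_t^2\le\chi(c)T$. To see this when $f\ne0$, take $d=\sum_tf_tu_t/(T\sum_tf_t^2)^{1/2}$ and use the Cauchy--Schwarz inequality. Conversely, every such $f$ is produced by the admissible inputs $u_t=f_td/(B_1d)$, where $d$ is a maximizer. Lemmas~\ref{lem:upper} and~\ref{lem:lower} thus apply to the scalar mode with budget $\chi(c)$. It follows that \eqref{equ:exponent} holds with $c/c^*$ replaced by the ratio of $\chi(c)$ to the constant in \eqref{equ:scalar}.

\section{Conclusion}
We have shown that the strong duality of the cost-constrained LQR extends asymptotically to hard energy budgets in the interior of a convex set, and fails exponentially outside it. In the nondegenerate interior case, the dual Hessian determines the logarithmic gap. For one budget, the threshold is governed by a risk-sensitive equation and lies strictly above the stabilization limit.

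Some questions remain open. For several unstable moduli, or for several budgets and several unstable poles, we have not identified $\cC$ exactly. Outside $\cC$, exponential growth is in general proved only along a subsequence. We have also not determined the gap on the boundary of $\cC$.

\appendix[Proof of Theorem \ref{thm:log}]
We write $O_*(a)$ for a random variable whose $L^p$ norm is at most $C_pa$ for every finite $p$. We use Burkholder's inequality in the form $\|\sum_k\Delta_k\|_{L^p}^2\le C_p\sum_k\|\Delta_k\|_{L^p}^2$, for martingale differences and $p\ge2$.

\subsection{The nominal loop}
Let $x^0,u^0,S^0$ be the state, input and energy under $K=K^*$. Put $\mathbf P[x]=(x^\top P_ix)_{i=1}^N$ and $\xi_t^0=\mathbf P[x_{t+1}^0]-\E_t\mathbf P[x_{t+1}^0]$. As $\lambda^*>0$, we have $\Tr P_i=c_i$. The Lyapunov equations then give
\begin{equation}\label{equ:nominal}
S_T^0-cT=\sum_{t<T}\xi_t^0+\mathbf P[x_0]-\mathbf P[x_T^0].
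\end{equation}
Since $\xi^0_{t,i}=2(A_Kx_t^0)^\top P_iw_t+w_t^\top P_iw_t-\Tr P_i$, the covariance of $\xi_t^0$ is $\Gamma+O(\varrho^t)$. For $t\le T-1$, define
$$
\mu_t=M^{-1}\sum_{k<t}\frac{\xi_k^0}{h_{k+1}}=O_*(h_t^{-1/2}),
$$
and let $E(\mu)=\sum_i\mu_iE_i$. We claim that, for $1\le\ell\le T$,
\begin{equation}\label{equ:var}
\sum_{t\le T-\ell}\E\|E(\mu_t)x_t^0\|_{H^{-1}}^2=\kappa\ln(T/\ell)+O(1).
\end{equation}

Let $k=\lceil h_t^{1/4}\rceil$. If $t\ge k$, then $\mu_t=\mu_{t-k}+O_*(k/h_t)$. Moreover, up to $O_*(\varrho^k)$, the vector $x_t^0$ is independent of $\mathcal F_{t-k}$ and has covariance $\Sigma+O(\varrho^k)$. By the definition of $M$, the $t$-th term of \eqref{equ:var} equals
$$
\tfrac12\E\mu_t^\top M\mu_t+O(h_t^{-5/4}).
$$
This also holds for $t<k$, because then $\mu_t=O_*(k/h_t)$. Orthogonality of the increments gives
$$
\tfrac12\E\mu_t^\top M\mu_t=\kappa(1/h_t-1/T)+O(h_t^{-2}).
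$$
Summing over $t$ proves \eqref{equ:var}.

\subsection{Upper bound}
Apply Lemma~\ref{lem:linear} at $\beta c$, with $\beta<1$ close to one. This gives reserve policies with $\|\cJ_h(U^h)\|_{L^{p'}}=O(h)$ for some $p'>1$.

Since $M\succ0$, the inverse function theorem provides, for $a\in\mathbb{R}^N$ near $c$, a smooth gain $K(a)=K_{\lambda(a)}$ with $J_i(K(a))=a_i$ and
\begin{equation}\label{equ:Ka}
K(a)=K+H^{-1}E\big(M^{-1}(a-c)\big)+O(\|a-c\|^2).
\end{equation}
Define $\mathbf P_a$ as $\mathbf P$, with $K(a)$ in place of $K$. Set $a_{-1}=c$ and
$$
a_t=\frac{b_t-\mathbf P_{a_{t-1}}[x_t]}{h_t},\qquad u_t=-K(a_t)x_t .
$$
Use this input before the first time $\tau$ at which
$$
\|a_t-c\|>\epsilon\min_ic_i,\quad\text{or}\quad\|x_t\|^2>\epsilon h_t,\quad\text{or}\quad t=T-1 .
$$
As $b_t\ge h_ta_t$, the test \eqref{equ:test} holds for $t<\tau$, and we continue by Lemma~\ref{lem:switch}. For small $\epsilon$, the matrices $A-BK(a_t)$, $t<\tau$, are uniform contractions in one fixed norm. Hence $x_t\one_{\{t\le\tau\}}=O_*(1)$.

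For $t<\tau$, the Lyapunov equations give
$$
a_{t+1}-a_t=-(\xi_t+\zeta_t)/h_{t+1},
$$
where
\begin{align*}
\xi_t&=\mathbf P_{a_t}[x_{t+1}]-\E_t\mathbf P_{a_t}[x_{t+1}],\\
\zeta_t&=\mathbf P_{a_t}[x_t]-\mathbf P_{a_{t-1}}[x_t].
\end{align*}
Set $\xi_t=\zeta_t=0$ and $a_{t+1}=a_t$ for $t\ge\tau$. We have $\xi_t=O_*(1)$ and $\|\zeta_t\|\le C\|x_t\|^2\|a_t-a_{t-1}\|\one_{\{t<\tau\}}$. Therefore
$$
\|a_{t+1}-a_t\|\le2\|\xi_t\|/h_t+C\epsilon\|a_t-a_{t-1}\|.
$$
Choose $\epsilon$ with $C\epsilon\le1/2$, and note that $a_0-c=O_*(1/T)$. Induction gives $a_{t+1}-a_t=O_*(1/h_t)$, and so $\zeta_t=O_*(1/h_t)$. It follows that
\begin{equation}\label{equ:at}
a_t-c=-\sum_{k<t}\frac{\xi_k}{h_{k+1}}+O_*(1/h_t)=O_*(h_t^{-1/2}).
\end{equation}
By Markov's inequality, $\Prob(\tau=t)$ decays faster than every power of $h_t$, and hence so does $\Prob(\tau\le t)$. By H\"older's inequality, the continuation cost \eqref{equ:cont} has mean $O(1)$. Also $\E\|b_\tau\|=O(1)$, since $\|b_\tau\|\le Ch_\tau$.

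Stability of $A_K$ and \eqref{equ:at} give $(x_t-x_t^0)\one_{\{t\le\tau\}}=O_*(h_t^{-1/2})$. Hence the martingale differences $\xi_t-\xi_t^0$ are $O_*(h_t^{-1/2})$, and \eqref{equ:at} becomes $a_t-c=-M\mu_t+O_*(1/h_t)$. With $\delta_t=u_t+Kx_t$, \eqref{equ:Ka} now yields
$$
\delta_t\one_{\{t<\tau\}}=H^{-1}E(\mu_t)x_t^0+O_*(1/h_t).
$$
By \eqref{equ:var}, $\E\sum_{t<\tau}\|\delta_t\|_H^2=\kappa\ln T+O(1)$.

Complete squares with $P_{\lambda^*}$ up to time $\tau$. The expected cost before $\tau$ is at most
$$
(\E\tau+1)\Tr P_{\lambda^*}+\E\sum_{t<\tau}\|\delta_t\|_H^2-\lambda^{*\top}(cT-\E b_\tau).
$$
Since $\tau+1\le T$, we conclude that $V_T(c)\le Tv(c)+\kappa\ln T+O(1)$.

\subsection{Lower bound}
Take an admissible policy whose cost is within one of $V_T(c)$, and let $\mathcal R=\E\cJ_T-Tv(c)$. By the upper bound, $\mathcal R=O(\ln T)$. Put $\tilde\delta_t=u_t+K^{(h_t)}x_t$. By \eqref{equ:gap} and $\lambda^*>0$, both $\E\|b_T\|$ and $\sum_t\E\|\tilde\delta_t\|^2$ are $O(\ln T)$.

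The deviation $d_t=x_t-x_t^0$ satisfies
$$
d_{t+1}=(A-BK^{(h_t)})d_t+B\tilde\delta_t-B(K^{(h_t)}-K)x_t^0 .
$$
This recursion is uniformly exponentially stable, because $K^{(h)}\to K$ exponentially. Hence the expected sums of squares of $d_t$, $\delta_t=u_t+Kx_t$ and $\eta_t=u_t-u_t^0$ are all $O(\ln T)$. Fix $\alpha\in(0,1)$ and $\ell=\lceil T^\alpha\rceil$. The same exponential convergence and \eqref{equ:gap} give
\begin{equation}\label{equ:R}
\sum_{t\le T-\ell}\E\|\delta_t\|_H^2\le\mathcal R+O(1).
\end{equation}

For each $i$, expand the energy as
\begin{equation}\label{equ:expand}
\begin{aligned}
-b_{T,i}-\sum_t\|\eta_t\|_{R_i}^2={}&(S^0_{T,i}-c_iT)\\
&+2\sum_t(u_t^0)^\top R_i\eta_t .
\end{aligned}
\end{equation}
We multiply by the $i$-th entry of $\mu:=\mu_{T-\ell}$, sum over $i$, and take expectations. There are three contributions.

First, let $Y$ be the left side of \eqref{equ:expand}. Then $\|Y\|_{L^1}=O(\ln T)$. Admissibility gives $|Y|\le3c_iT+2S^0_{T,i}$, so $\|Y\|_{L^2}=O(T)$. For $p>4/\alpha$, H\"older's inequality yields
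$$
\E|\mu_iY|\le\|\mu_i\|_{L^p}\|Y\|_{L^1}^{1-2/p}\|Y\|_{L^2}^{2/p}=o(1).
$$

Second, \eqref{equ:nominal} gives
$$
\E\mu^\top(S_T^0-cT)=2\kappa\ln(T/\ell)+O(1).
$$

Third, $\eta_t=\delta_t-Kd_t$ and $d_{t+1}=A_Kd_t+B\delta_t$. Thus $\sum_t(u_t^0)^\top R_i\eta_t=\sum_t\delta_t^\top q_{t,i}$, where
$$
q_{t,i}=-R_iKx_t^0+\sum_{k=t+1}^{T-1}B^\top(A_K^\top)^{k-t-1}K^\top R_iKx_k^0 .
$$
Let $\bar\mu_t=\E_t\mu=\mu_{\min\{t,T-\ell\}}$. For $k>t$, we have $\bar\mu_k-\bar\mu_t=O_*((k-t)/h_k)$ and $h_t\le2(k-t)h_k$. Therefore
$$
\E_t[\mu_ix_k^0]=\bar\mu_{t,i}A_K^{k-t}x_t^0+O_*\big((k-t)^2/h_t\big).
$$
Summing the series that defines $P_i$, we obtain
$$
\E_t\sum_i\mu_iq_{t,i}=-E(\bar\mu_t)x_t^0+O_*(1/h_t).
$$
When paired with $\delta_t$ and summed, the remainders contribute $O(\sqrt{\ln T})$ by the Cauchy--Schwarz inequality. So do the times $t>T-\ell$, because $\mu=O_*(\ell^{-1/2})$.

Combining the three contributions gives
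$$
2\kappa\ln(T/\ell)=2\sum_{t\le T-\ell}\E\,\delta_t^\top E(\mu_t)x_t^0+O(\sqrt{\ln T}).
$$
By $2\delta^\top z\le\|\delta\|_H^2+\|z\|_{H^{-1}}^2$, \eqref{equ:var} and \eqref{equ:R}, the right side is at most $\mathcal R+\kappa\ln(T/\ell)+O(\sqrt{\ln T})$. Hence $\mathcal R\ge(1-\alpha)\kappa\ln T-O(\sqrt{\ln T})$. Letting $\alpha\downarrow0$ completes the proof.

\end{document}
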